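\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bc}{\boldsymbol{\chi}}
\newcommand{\He}{^{\mathsf H}}
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\nx}{\operatorname{next}}

\title{Linear Precoding Without Precomputation:\\ The Multiplication Cost of an SINR Target in I.I.D.\ Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
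Truncated polynomial expansion (TPE) precoding and many later schemes avoid the matrix inversion of regularized zero-forcing (RZF) by multiplying the data directly with channel coefficients. We ask how many such multiplications a given signal-to-interference-and-noise ratio (SINR) requires. We consider $M$ antennas, $K$ users, i.i.d.\ Rayleigh fading and imperfect channel estimates, with $K\to\infty$ at a fixed ratio $M/K$. The precoder may be any fixed circuit that is linear in the data. Additions, constants and memory are free, and each multiplier is charged for every channel entry that it uses. We assume a weak stability condition, which is automatic when the precoder has degree $K^{o(1)}$ in the channel.

We prove that the least cost of one transmit vector that gives every user the SINR $\gamma$ lies between $2T(\gamma)K^2-MK$ and $2T(\gamma)K^2$, up to $o(K^2)$. Here $T$ is the inverse of the solution of a scalar delay equation. The optimum is thus known to within one matrix-vector product, for every SINR below that of RZF. Each nat of equal-rate throughput costs at least $K$ multiplications, and a vanishing rate loss to RZF is impossible at cost $\mathcal O(MK)$. A staggered form of TPE attains the upper bound, while ordinary TPE misses the optimal leading constant. The converse rests on a new ordering theorem for circuits, which allows arbitrary internal cancellations.
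\end{abstract}

\section{Introduction}

A massive multiple-input multiple-output (MIMO) base station serves $K$ users with $M$ antennas, where both numbers are large \cite{marzetta}. Regularized zero-forcing (RZF) suppresses the interference between the users very well \cite{peel,wagner}. Its standard implementation, however, spends on the order of $MK^2$ operations before the first symbol can be sent.

M\"uller, Kammoun, Bj\"ornson and Debbah \cite{source} removed this precomputation by means of a \emph{truncated polynomial expansion} (TPE); see also \cite{zarei}, and \cite{honig} for detection. A TPE precoder of order $J$ passes the data through $2J-1$ products with the channel matrix, at a cost of $(2J-1)MK$ multiplications. The best coefficients of the polynomial are found in \cite{source}. Other inversion-free schemes followed, based on the Gauss--Seidel method \cite{dai}, the Kaczmarz method \cite{boroujerdi} and daisy chains of antennas \cite{daisy,team}. Each scheme gives one curve of performance against arithmetic cost. The question behind all of them is which curve is the best possible.

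The lower bounds that we know of do not answer this question. The results in \cite{braverman,derezinski,montanari} count complete matrix-vector products, and so do not apply to an algorithm that works on parts of the matrix. The bounds in \cite{ssv,openai} concern learners with limited memory that see each sample once. In algebraic complexity, the substitution method gives one multiplication per matrix entry \cite{winograd}, a count that does not grow with the accuracy. Rank methods bound the width of algebraic branching programs that are noncommutative or read each variable only a few times \cite{nisan,anderson}. They concern exact evaluation and do not give a multiplication count for a target signal-to-interference-and-noise ratio (SINR).

In this paper, we determine that count to within one matrix-vector product. The result holds for i.i.d.\ Rayleigh fading in the large-system limit, over all data-linear circuits that multiply by channel entries and satisfy a weak stability condition. A circuit may visit the entries in any order, store any number of intermediate values and combine them with arbitrary constants.

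The difficulty is that scalar multiplication commutes. A circuit need not form the factors of a matrix product in their natural order, and large unwanted terms may cancel. Our main technical result, Theorem~\ref{th:order}, shows that this freedom is asymptotically useless at cost $\mathcal O(K^2)$. Its proof restricts the channel to a random tree and eliminates the levels of the tree one at a time. It is inspired by the substitution method and by the tree pointer-jumping argument of Viola and Wigderson \cite{viola}. We also use two known devices: expansions along paths, as in \cite{bayati}, and virtual uplink powers, as in \cite{schubert}.

The matching precoder runs the stages of TPE on groups of antennas in turn. It is a linear downlink relative of swept, mini-batch and round-robin message passing \cite{swamp,miniamp,opamp}, and its interference-limited SINR after one sweep, about $e^{M/K}$, was already obtained in \cite{daisy}. Our contribution is the converse, which shows that no circuit in the class can save more than $MK+o(K^2)$ multiplications over such sweeps.

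\subsection{Notation}
Bold letters denote vectors and matrices, a bar denotes complex conjugation, and $\be_k$ is the $k$th unit vector. For random vectors, $\langle\mathbf a,\mathbf b\rangle=\E[\mathbf a\He\mathbf b]$ and $\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle$, so this norm includes the expectation. The Frobenius norm is $\|\cdot\|_F$. We write $u^+=\max(u,0)$ and $[i]=\{1,\dots,i\}$.

\section{System Model}
This section describes the channel and the class of precoders.

\subsection{Transmission Model}
The users receive the entries of
\[
\mathbf y=\big(\sqrt{1-\tau^2}\,\bH+\tau\mathbf E\big)\bx+\mathbf n,\qquad \bx=\bG\bs ,
\]
where $\bH$ is the channel estimate, $\mathbf E$ is the estimation error and $\tau\in[0,1)$.

\begin{assumption}\label{a:ch}
The $K\times M$ matrices $\bH$ and $\mathbf E$ have i.i.d.\ $\mathcal{CN}(0,1/K)$ entries, $\bs\sim\mathcal{CN}(\mathbf 0,\mathbf I_K)$ and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_K)$ with $\sigma^2>0$. These four are independent. The matrix $\bG$ is a function of $\bH$, and $\|\bx\|^2\le KP$.
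\end{assumption}

\begin{assumption}\label{a:reg}
$M=\lfloor\alpha K\rfloor$ and $K\to\infty$, with $\alpha>0$, $\tau$, $P$ and $\sigma^2$ fixed.
\end{assumption}

Both assumptions are in force throughout. Up to scaling, this is the model of \cite{source} with identity covariance and an average power constraint. Each user knows its mean effective gain and treats everything else as noise \cite{book}:
\[
\SINR_k=\frac{|\E[y_k\bar s_k]|^2}{\E|y_k|^2-|\E[y_k\bar s_k]|^2},
\qquad\text{so that}\qquad
\frac1{1+\SINR_k}=\min_{c\in\mathbb C}\E|s_k-cy_k|^2 .
\]
The signal $y_k/\sqrt{1-\tau^2}$ equals $(\bH\bx)_k$ plus a noise term that is uncorrelated with every function of $(\bH,\bs)$. The variance of this term is at least
\begin{equation}\label{eq:xi}
\xi\,\frac{\|\bx\|^2}{K},\qquad\text{where}\quad \xi=\frac{\tau^2+\sigma^2/P}{1-\tau^2},
\end{equation}
with equality at full power.

\subsection{Model of Computation}
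Put $Z_{km}=\sqrt K H_{km}$. We regard the $Z_{km}$ and $\bar Z_{km}$ as $2MK$ separate \emph{variables}.

\begin{assumption}\label{a:circ}
The precoder is a fixed sequence of multipliers. Multiplier $\ell$ forms the product $c_\ell w_\ell$. Its input $w_\ell$ is a linear combination of the data symbols and the earlier products, and its coefficient $c_\ell$ is a polynomial in the variables. Each $x_m$ is a linear combination of the data symbols and the products. All linear combinations have arbitrary deterministic complex weights and are free. A multiplier costs one unit for each variable on which its coefficient depends.
\end{assumption}

In particular, multiplication by one channel entry costs one unit. Listing the variables used by the first multiplier, then those used by the second, and so on, gives the \emph{schedule} of the circuit. Its length is the cost $N=N_{\rm b}+N_{\rm f}$. Here $N_{\rm b}$ counts the conjugated variables, which occur in beamforming products with $\bH\He$, and $N_{\rm f}$ counts the others, which occur in forward products with $\bH$.

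The circuit defines a matrix polynomial $\bG(\bH,\bar\bH)$. We require that its power does not explode when the two arguments are slightly perturbed.

\begin{assumption}\label{a:stab}
Let $\mathbf U,\mathbf V$ be independent copies of $\bH$. For some $\varepsilon=K^{-o(1)}$,
\[
\E\|\bG(\bH+\varepsilon\mathbf U,\bar\bH+\varepsilon\mathbf V)\|_F^2\le K^{o(1)}\,\E\|\bG(\bH,\bar\bH)\|_F^2 .
\]
\end{assumption}

This condition concerns only the input-output map and places no limit on internal signals. By Lemma~\ref{l:der}, it holds whenever $\bG$ has degree $K^{o(1)}$. It therefore holds for every pipeline of $K^{o(1)}$ stages that multiply by parts of $\bH$ or $\bH\He$.

\begin{remark}
The cost is that of one transmit vector, as in the delay to the first transmission studied in \cite{source}. A precomputed coefficient is charged in full at every use, and products of two data-dependent quantities are excluded. The model thus does not cover amortization over long coherence periods, Strassen-type multiplication counts or data-dependent step sizes.
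\end{remark}

\section{Linear Precoding}

\subsection{RZF and TPE Precoding}
All our results are expressed through the function
\[
f(g)=\Big(\xi+\frac1{1+g}\Big)^{-1},\qquad f(\infty)=1/\xi ,
\]
which is positive, increasing, concave and $1$-Lipschitz on $[0,\infty)$. The limiting SINR of optimally regularized RZF is the unique positive root $\Gamma_\infty$ of $g=\alpha f(g)$ \cite{wagner}. A TPE precoder of order $J$ has the form
\begin{equation}\label{eq:tpe}
\bG=\sum_{l=0}^{J-1}b_l(\bH\He\bH)^l\bH\He
\end{equation}
with deterministic coefficients $b_l$. The implementation in \cite{source} costs $(2J-1)MK$.

\subsection{Staggered TPE Precoding}
Split the antennas into $B$ groups whose sizes differ by at most one. Steps $i=1,2,\dots$ visit the groups cyclically. Let $\bH_i$ be $\bH$ with all columns outside the group of step $i$ set to zero, and let $\eta_iK$ be the size of that group. For a precoder with $n$ steps, define for $i=n,n-1,\dots,0$ the scalars
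\[
g_i=\sum_{i<l\le\min(i+B,n)}\eta_l\phi_l,\qquad v_i=\frac1{1+g_i},\qquad \phi_i=f(g_i).
\]
Start from $\bl_0=v_0\bs$ and compute, for $i=1,\dots,n$,
\begin{equation}\label{eq:alg}
\br_i=\sum_{l=(i-B)^+}^{i-1}\bl_l,\qquad
\bx_i=\phi_i\big(\bH_i\He\br_i+v_{i-B}\bx_{i-B}\big),\qquad
\bl_i=-v_i\big(\bH_i\bx_i-\eta_i\phi_i\br_i\big).
\end{equation}
The term $v_{i-B}\bx_{i-B}$ is omitted for $i\le B$. The transmit vector is $\sum_i\bx_i$, scaled to full power.

For fixed $B$ and $n$, each of $N_{\rm b}$ and $N_{\rm f}$ is at most $(n\alpha/B)K^2+\mathcal O(K)$. The scheme makes little use of the free operations: it needs $N+\mathcal O(K)$ additions and $\mathcal O(K)$ scalings. Its degree is at most $2n-1$, so \ref{a:stab} holds.

\begin{theorem}\label{th:ach}
For fixed $B$ and $n$, staggered TPE achieves $\liminf_K\min_k\SINR_k\ge G_n$, where
\begin{equation}\label{eq:G}
G_0=0,\qquad G_j=\frac\alpha B\sum_{l=(j-B)^+}^{j-1}f(G_l).
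\end{equation}
For $B=1$ it is a TPE precoder of order $n$, and $G_n$ is the largest limiting SINR of any such precoder.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

For $B=1$, recursion \eqref{eq:G} is the continued fraction that Honig and Xiao found for detection \cite{honig}. For large $B$ it becomes the delay equation
\begin{equation}\label{eq:dde}
\Gamma(t)=\int_{(t-\alpha)^+}^{t}f(\Gamma(u))\,du,\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{l:dde}
Equation \eqref{eq:dde} has a unique nonnegative solution, which increases continuously and strictly from $0$ to $\Gamma_\infty$. Denote its inverse by $T$.
\begin{enumerate}
\item Let $\Gamma_0=\infty$, and let $\Gamma_r$ be the right side of \eqref{eq:dde} evaluated at $\Gamma_{r-1}$. For $r\ge1$ these functions are continuous and nondecreasing, and they converge to $\Gamma$.
\item $G_{\lfloor Bt/\alpha\rfloor}\to\Gamma(t)$ as $B\to\infty$.
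\item $T(\gamma)\ge\ln(1+\gamma)+\xi\gamma$, with equality if the right side is at most $\alpha$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $f$ is bounded and $1$-Lipschitz, Picard iteration gives existence, uniqueness and $|\Gamma_{r+1}(t)-\Gamma(t)|\le(\alpha/\xi)t^r/r!$. The iteration preserves monotonicity. Recursion \eqref{eq:G} is the left Riemann sum for \eqref{eq:dde}, and $\Gamma$ is Lipschitz, so 2) follows from the discrete Gronwall inequality.

We have $\Gamma'=f(\Gamma)$ for $t<\alpha$, and $\Gamma'(t)=f(\Gamma(t))-f(\Gamma(t-\alpha))$ for $t>\alpha$. A first zero of $\Gamma'$ would force $\Gamma(t)=\Gamma(t-\alpha)$, which is impossible. Hence $\Gamma$ increases strictly, and its limit solves $g=\alpha f(g)$. Integrating $\Gamma'/f(\Gamma)\le1$, which is an equality for $t<\alpha$, gives 3).
\end{IEEEproof}

\section{Complexity Analysis}

\subsection{The Cost of an SINR Target}
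The following converse is our main result. It bounds the two kinds of multiplications separately.

\begin{theorem}\label{th:main}
Let $t_{\rm b},t_{\rm f}\ge0$ be fixed. Every sequence of precoders that satisfies \ref{a:ch}--\ref{a:stab}, with $N_{\rm b}\le(t_{\rm b}+o(1))K^2$ and $N_{\rm f}\le(t_{\rm f}+o(1))K^2$, obeys
\[
\limsup_{K}\ \min_k\SINR_k\le\min\big\{\Gamma(t_{\rm b}),\ \alpha f(\Gamma(t_{\rm f}))\big\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

For $t_{\rm b}=t_{\rm f}=t$ the bound equals $\Gamma(t)$, and staggered TPE approaches it as $B\to\infty$. To treat the total cost, let $\mathcal C(\gamma)$ be the infimum of $\limsup N/K^2$ over all sequences that satisfy \ref{a:ch}--\ref{a:stab} and $\liminf\min_k\SINR_k\ge\gamma$.

\begin{corollary}\label{c:cost}
Let $0<\gamma<\Gamma_\infty$, and let $\gamma^-$ be the least $g\ge0$ with $\alpha f(g)\ge\gamma$. Then
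\begin{equation}\label{eq:cost}
2T(\gamma)-\alpha\ \le\ T(\gamma)+T(\gamma^-)\ \le\ \mathcal C(\gamma)\ \le\ 2T(\gamma).
\end{equation}
Moreover, $\mathcal C(\Gamma_\infty)=\infty$.
\end{corollary}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{th:ach} and Lemma~\ref{l:dde}. For the lower bound, pass to a subsequence on which $N_{\rm b}/K^2\to t_{\rm b}$ and $N_{\rm f}/K^2\to t_{\rm f}$. Theorem~\ref{th:main} gives $t_{\rm b}\ge T(\gamma)$ and $t_{\rm f}\ge T(\gamma^-)$. By \eqref{eq:dde}, $\Gamma(t+\alpha)\ge\alpha f(\Gamma(t))$, so $T(\gamma^-)+\alpha\ge T(\gamma)$. The last claim holds because $\Gamma(t)<\Gamma_\infty$ for all $t$.
\end{IEEEproof}

The gap in \eqref{eq:cost} is at most one matrix-vector product, and it never exceeds a factor of two. Part 3) of Lemma~\ref{l:dde} also gives a rule that does not involve the number of antennas: the throughput $R=K\ln(1+\gamma)$ nats, shared equally, costs at least $(1-o(1))KR$ multiplications.

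The bounds determine the leading constant in two regimes. Let $\mathcal C_{\rm TPE}(\gamma)=(2J-1)\alpha$, where $J$ is the least order at which \eqref{eq:tpe}, using all antennas, reaches $\gamma$.

\begin{corollary}\label{c:asy}
\begin{enumerate}
\item Let $\kappa=\alpha f'(\Gamma_\infty)<1$, and let $\vartheta>0$ solve $(e^\vartheta-1)/\vartheta=1/\kappa$. As the per-user rate loss $\Delta=\ln\frac{1+\Gamma_\infty}{1+\gamma}$ tends to zero,
\[
\mathcal C(\gamma)\sim\frac{2\alpha}{\vartheta}\ln\frac1\Delta,\qquad
\frac{\mathcal C_{\rm TPE}(\gamma)}{\mathcal C(\gamma)}\to\frac{\vartheta}{\ln(1/\kappa)}\in(1,2).
\]
\item Let $\alpha>1$, and let $\vartheta_0>0$ solve $\vartheta_0=\alpha(1-e^{-\vartheta_0})$. If first $\xi\to0$ and then $\gamma\to\infty$,
\[
\mathcal C(\gamma)\sim\frac{2\alpha}{\vartheta_0}\ln\gamma,\qquad
\frac{\mathcal C_{\rm TPE}(\gamma)}{\mathcal C(\gamma)}\to\frac{\vartheta_0}{\ln\alpha}>\max\Big\{2,\frac{\alpha-1}{\ln\alpha}\Big\}.
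\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:asy}.\end{IEEEproof}

\subsection{The Order of Multiplications}
A \emph{walk} of length $n$ is a sequence $\pi=(\pi_0,\dots,\pi_n)$ that starts at a user and alternates between users and antennas. Its $i$th step carries a variable $z_i(\pi)$. This is $\bar Z_{km}$ for a step from user $k$ to antenna $m$, and $Z_{km}$ for the opposite step. A \emph{path} is a walk without repeated vertices. To each path we attach the random vector
\[
\bc_\pi=K^{-n/2}z_1(\pi)\cdots z_n(\pi)\,s_{\pi_0}\,\be_{\pi_n}.
\]
A chain of matrix-vector products builds these vectors in the order $z_1,\dots,z_n$. The next theorem shows that, up to a negligible part, every circuit must do the same.

\begin{theorem}\label{th:order}
Fix an odd $n$, and let \ref{a:ch}--\ref{a:stab} hold with $N=\mathcal O(K^2)$. Given integers $0=\nu_0\le\nu_1\le\dots\le\nu_n=N$, let $\mathcal B$ be the set of paths of length $n$ such that, for every $i$, the variable $z_i(\pi)$ does not occur at the positions $\nu_{i-1}+1,\dots,\nu_i$ of the schedule. Then, uniformly in the $\nu_i$,
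\[
\sum_{\pi\in\mathcal B}|\langle\bc_\pi,\bx\rangle|\le K^{\frac12-\frac1{8n^2}+o(1)}\|\bx\| .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:order}.\end{IEEEproof}

The Cauchy--Schwarz inequality alone gives $\mathcal O(K^{1/2})\|\bx\|$. A first application shows that the inefficiency of TPE lies in the polynomial itself, since the implementation in \cite{source} is optimal.

\begin{corollary}
For fixed $J$ and fixed coefficients with $b_{J-1}\ne0$, every circuit as in \ref{a:circ} that computes \eqref{eq:tpe} has $N\ge(2J-1-o(1))MK$.
\end{corollary}
\begin{IEEEproof}
We may assume $N=\mathcal O(K^2)$. The degree is $n=2J-1$, so \ref{a:stab} holds. Also $\|\bx\|^2=\mathcal O(K)$, and $\langle\bc_\pi,\bx\rangle=b_{J-1}K^{-n}$ for every path of length $n$. Theorem~\ref{th:order} therefore gives $|\mathcal B|=o(K^{n+1})$.

Suppose that $N_{\rm b}\le(1-\epsilon)JMK$ for a fixed $\epsilon>0$. Choose the $\nu_i$ so that the even-numbered intervals are empty and the $J$ odd-numbered ones share the conjugated variables equally. Each odd step then has at least $\epsilon MK-1$ admissible choices. These steps determine the walk, so $|\mathcal B|\ge(\epsilon MK-1)^J-\mathcal O(K^n)$, a contradiction. The same argument with the $J-1$ even steps and two free end vertices excludes $N_{\rm f}\le(1-\epsilon)(J-1)MK$ for $J\ge2$.
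\end{IEEEproof}

\section{Numerical Results}
Table~\ref{tab} evaluates the limiting formulas for $\alpha=4$, $\tau=0.1$ and $P/\sigma^2=20$~dB, one of the settings in \cite{source}. Each target is the SINR of optimized TPE of order $J$. For $J=2,3,4$, staggering removes almost half of the multiplications, and Corollary~\ref{c:cost} shows that little more can be removed.

\begin{table}[h]
\centering
\caption{Limiting cost in units of $K^2$, from \eqref{eq:G}--\eqref{eq:cost}}\label{tab}
\begin{tabular}{ccccc}
\hline
$J$&Target $\gamma$&TPE&Staggered TPE ($B\to\infty$)&Lower bound\\ \hline
1&3.9&4&3.3&1.7\\
2&17.9&12&6.6&5.0\\
3&54.7&20&10.4&8.5\\
4&105&28&14.9&12.7\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For i.i.d.\ Rayleigh fading in the large-system limit, one delay equation determines the cost of an SINR target to within a single matrix-vector product, over all stable data-linear circuits that pay for each use of a channel entry. Staggered TPE is optimal to this precision. We have not closed the remaining additive gap, and we do not know whether \ref{a:stab} can be dropped for circuits of high degree. Correlated channels and general arithmetic circuits also remain open.

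\appendices

\section{Useful Lemmas}

\begin{lemma}[Derivatives]\label{l:der}
If $\bG$ has degree $K^{o(1)}$, then \ref{a:stab} holds. If \ref{a:stab} holds, then for each fixed $n$,
\[
\sum_{z_1,\dots,z_n\ \mathrm{distinct}}\E\|\partial_{z_1}\cdots\partial_{z_n}\bG\|_F^2\le K^{o(1)}\|\bx\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Distinct monomials in the entries of $\mathbf U$ and $\mathbf V$ are orthogonal. By Taylor's formula, the left side of \ref{a:stab} therefore equals $\sum_{\mathbf a}\varepsilon^{2|\mathbf a|}\E\|\partial^{\mathbf a}\bG\|_F^2/\mathbf a!$, with $\mathbf a$ ranging over multi-indices. This proves the second claim. Expanding $\bG$ in complex Hermite polynomials \cite{janson} turns the same sum into $\sum_j(1+\varepsilon^2)^j\E\|\bG_j\|_F^2$, where $\bG_j$ is the Hermite component of degree $j$. For degree $d\ge1$, take $\varepsilon=d^{-1/2}$.
\end{IEEEproof}

A path is determined by its starting user and its set of channel entries. Hence the $\bc_\pi$ of a given parity are orthogonal, and $\|\bc_\pi\|^2=K^{-|\pi|}$, where $|\pi|$ is the length. We write $\pi^-$ for $\pi$ without its last vertex, and $\pi u$ for its extension by a vertex $u$.

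\begin{lemma}[Products along paths]\label{l:path}
Fix a set of $o(K)$ excluded users, and numbers $d_k$ that vanish on this set. Let $a$ be a function on walks, supported on bounded lengths of one parity, with $|a(\pi)|=\mathcal O(|d_{\pi_0}|)$ uniformly. Put $\mathcal S a=\sum a(\pi)\bc_\pi$, summed over the paths that avoid the excluded users, and
\[
(\mathcal Aa)(\pi)=a(\pi^-)+\frac1K\sum_u a(\pi u),
\]
where the first term is absent at length zero. Then $\bH\He\mathcal Sa$ (even case) or $\bH\mathcal Sa$ (odd case) differs from $\mathcal S\mathcal Aa$ by a vector of squared norm $o(\sum_k|d_k|^2)$.
\end{lemma}
\begin{IEEEproof}
Let $\pi$ have length $n$. Multiplying $\bc_\pi$ by the matrix gives one term for each vertex $u$ of the other type. If $u$ is not on $\pi$, the term is $\bc_{\pi u}$. If $u=\pi_{n-1}$, it is $K^{-1}\bc_{\pi^-}+K^{-1}(|z_n|^2-1)\bc_{\pi^-}$.

Treat the last summand, and the terms in which $u$ is an earlier vertex, as errors. For each starting user there are $\mathcal O(K^n)$ of them, each of squared norm $K^{-n-1}$. Each is a product of independent centered factors attached to $s_{\pi_0}$ and to distinct entries, so it is orthogonal to all but $\mathcal O(1)$ of the others. Their weighted sum has squared norm $\mathcal O(K^{-1}\sum_k|d_k|^2)$.

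The remaining terms give $\mathcal S\mathcal Aa$, with two exceptions. The sum over $u$ omits the $o(K)$ vertices that are excluded or already on the path, and extensions to excluded users are present. By orthogonality, both contribute $o(\sum_k|d_k|^2)$.
\end{IEEEproof}

\begin{lemma}[Energy identity]\label{l:en}
Let $p_k>0$. Put $\omega(\pi)=1/p_k$ if $\pi$ ends at user $k$, and $\omega(\pi)=\xi$ if it ends at an antenna. Suppose that gains $\beta(\pi)\ge0$ vanish beyond some length and satisfy
\begin{equation}\label{eq:gain}
\frac1{\beta(\pi)}=\omega(\pi)+\frac1K\sum_u\beta(\pi u)\qquad\text{whenever }\beta(\pi)>0 .
\end{equation}
Define $a(\pi)=(-1)^{\lfloor|\pi|/2\rfloor}d_{\pi_0}\prod_{i=0}^{|\pi|}\beta(\pi_0,\dots,\pi_i)$. Then the sum over all walks satisfies
\[
\sum_\pi K^{-|\pi|}\omega(\pi)|a(\pi)|^2=\sum_k|d_k|^2\beta(k).
\]
\end{lemma}
\begin{IEEEproof}
By backward induction on the length and \eqref{eq:gain}, a walk $\pi$ and all its extensions contribute $K^{-|\pi|}|a(\pi)|^2/\beta(\pi)$ if $\beta(\pi)>0$, and zero otherwise. Apply this at length zero.
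\end{IEEEproof}

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
Take $d_k=p_k=1$ and exclude no users. Give the first vertex of a walk the label $0$. Give each antenna the first step, strictly after the label of the preceding user, at which its group is visited. Give each later user the label of the preceding antenna. If the last vertex has label $i\le n$, set $\beta=v_i$ at a user and $\beta=\phi_i$ at an antenna. Otherwise set $\beta=0$. These gains satisfy \eqref{eq:gain}. Let $a$ be as in Lemma~\ref{l:en}. Let $\tilde\bl_i$ and $\tilde\bx_i$ be the sums of $a(\pi)\bc_\pi$ over the paths that end with label $i$ at a user and at an antenna, respectively. Define $\tilde\br_i$ from the $\tilde\bl_l$ as in \eqref{eq:alg}.

An antenna in the group of step $i$ gets label $i$ exactly when the preceding label lies in $\{i-B,\dots,i-1\}$. Among these labels, only $i-B$ belongs to the same group. Lemma~\ref{l:path} thus gives, up to errors of norm $o(\sqrt K)$,
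\begin{equation}\label{eq:three}
\bH_i\He\tilde\br_i=\tilde\bx_i/\phi_i-v_{i-B}\tilde\bx_{i-B},\qquad
\bH_i\tilde\bx_i=-\tilde\bl_i/v_i+\eta_i\phi_i\tilde\br_i .
\end{equation}
These are the equations \eqref{eq:alg}. The errors are Gaussian polynomials of bounded degree, so their $L^4$ and $L^2$ norms are comparable \cite{janson}. The spectral norm of $\bH$ has a bounded fourth moment. By the Cauchy--Schwarz inequality and induction, $\|\bx_i-\tilde\bx_i\|$ and $\|\bl_i-\tilde\bl_i\|$ are $o(\sqrt K)$.

Let $\bx=\sum_i\bx_i$. The last equation of \eqref{eq:alg} gives
\[
\bH\bx=\sum_{l=0}^n g_l\bl_l-\sum_{i=1}^n(1+g_i)\bl_i,\qquad\text{that is,}\qquad \bs-\bH\bx=\sum_{i=0}^n\bl_i .
\]
Walks that are not paths have total weight $\mathcal O(1)$ in Lemma~\ref{l:en}. Hence
\[
F(\bx):=\|\bs-\bH\bx\|^2+\xi\|\bx\|^2=K(v_0+o(1)).
\]
For a full-power precoder that is symmetric in the users, \eqref{eq:xi} gives $1/(1+\SINR_k)=\min_cF(c\bx)/K$. Since $g_{n-j}\to G_j$, the first claim follows.

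For $B=1$ the output has the form \eqref{eq:tpe} with $J=n$. By Lemma~\ref{l:path} and $1/\phi_i-v_i=\xi$, the vector $\bH\He(\bs-\bH\bx)-\xi\bx$ is, up to $o(\sqrt K)$, a combination of $\bc_\pi$ of length $2n+1$. These are orthogonal to all polynomials of lower degree in the channel. By convexity, $F(\bx')\ge F(\bx)-o(K)$ for every $\bx'$ of degree at most $2n-1$ with $\|\bx'\|^2\le K/\xi$. Larger $\bx'$ have $F(\bx')>K$. This proves the second claim.

\section{Proof of Theorem~\ref{th:order}}\label{app:order}
Fix a channel realization. For distinct variables $z_1,\dots,z_n$ put
\[
C(k,z_1,\dots,z_n,m)=\partial_{z_1}\cdots\partial_{z_n}[\bG]_{mk},
\]
and let $\Lambda^2$ be the sum of the squared moduli of all these numbers. For a path write $C(\pi)=C(\pi_0,z_1(\pi),\dots,z_n(\pi),\pi_n)$. We prove the deterministic inequality
\begin{equation}\label{eq:det}
\sum_{\pi\in\mathcal B}|C(\pi)|=\mathcal O\big(K^{\frac{n+1}2-\frac1{8n^2}}\big)\Lambda ,
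\end{equation}
with a constant that depends only on $n$, $\alpha$ and the bound on $N/K^2$. Gaussian integration by parts gives $\langle\bc_\pi,\bx\rangle=K^{-n/2}\E C(\pi)$, and Lemma~\ref{l:der} gives $\E\Lambda\le K^{o(1)}\|\bx\|$. The theorem therefore follows from \eqref{eq:det}.

\subsection{Restriction to a Random Tree}
Let $q=\lfloor K^{1/(4n^2)}\rfloor$. Take the complete $q$-ary tree with leaves at level $0$ and root at level $n$, so that level $i$ has $q^{n-i}$ nodes. Identify the nodes at even levels with distinct users and those at odd levels with distinct antennas, uniformly at random. The route from a leaf $u$ to the root is then a uniformly random path $\pi^u$.

For a node $u$ at level $i-1$, let $\hat u$ be its parent and let $z_u$ be the variable of the step from $u$ to $\hat u$. We say that $z_u$ has level $i$. If $u$ is a leaf, choose $\psi_u$ of modulus one with $\psi_uC(\pi^u)=|C(\pi^u)|$ when $\pi^u\in\mathcal B$, and put $\psi_u=0$ otherwise. For $i\ge2$, put $\psi_u=0$ if $z_u$ occurs at a position in $(\nu_{i-1},\nu_i]$, and $\psi_u=1$ otherwise.

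Let $\zeta_u$ be independent uniform signs. Given numbers $b_u$ on the nodes, with $b_{\rm root}=1$, run the circuit on the following input. The data are $s_u=b_u$ at the leaves and zero elsewhere. Each tree variable of level $i$ is replaced by
\[
z_u+X_i\,\psi_u\zeta_u b_{\hat u},
\]
where $X_1,\dots,X_n$ are commuting formal symbols with $X_i^2=0$. All other variables keep their values. For $I\subseteq[n]$, a superscript $I$ denotes the coefficient of $\prod_{i\in I}X_i$.

We choose the $b_u$ one level at a time, for $i=0,\dots,n-1$. Given the earlier choices, each $w_\ell^{[i]}$ is a linear function of the vector $\mathbf b_i$ of values at level $i$. Let $\boldsymbol\Pi_i$ be the orthogonal projector onto the space of those $\mathbf b_i$ for which
\begin{equation}\label{eq:kill}
w_\ell^{[i]}=0\quad\text{for every multiplier $\ell$ that uses a tree variable of level at least }i+2 .
\end{equation}
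Set $\mathbf b_i=\boldsymbol\Pi_i\boldsymbol\zeta_i$, where $\boldsymbol\zeta_i$ holds the signs at level $i$. The projector $\boldsymbol\Pi_i$ depends only on the embedding and on the signs at lower levels.

There are at most $2q^{n-i-1}$ tree variables of level at least $i+2$. Each is uniform among the $MK$ variables of its kind, and is thus used by at most $N/(MK)$ multipliers on average. Therefore
\begin{equation}\label{eq:codim}
\E\operatorname{tr}(\mathbf I-\boldsymbol\Pi_i)=\mathcal O(1/q)\,q^{n-i}.
\end{equation}

\subsection{The Top Coefficient Vanishes}
For $I\neq\emptyset$,
\[
(c_\ell w_\ell)^I=c_\ell^\emptyset w_\ell^I+\sum_{\emptyset\ne I'\subseteq I}c_\ell^{I'}w_\ell^{I\setminus I'}.
\]
Thus the $I$-coefficients of all signals are the response of the unperturbed circuit, with zero data, to the last sum injected at each multiplier.

We claim that these coefficients vanish unless $I$ is an initial segment. By induction on $|I|$, a nonzero injected term needs $I\setminus I'=[i]$ for some $i$. If $I'$ contains an index $j\ge i+2$ and $c_\ell^{I'}\ne0$, then multiplier $\ell$ uses a variable of level $j$, and the term vanishes by \eqref{eq:kill}. Hence $I'=\{i+1\}$, which proves the claim. It also shows that the only injections for $I=[i]$ are $c_\ell^{\{i\}}w_\ell^{[i-1]}$.

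Next, we show by induction that $w_\ell^{[i]}\ne0$ only if all positions of multiplier $\ell$ in the schedule exceed $\nu_i$. This is clear for $i=0$. Suppose that $c_\ell^{\{i\}}w_\ell^{[i-1]}\neq0$. Then multiplier $\ell$ uses a level-$i$ variable $z_u$ with $\psi_u\ne0$, at a position greater than $\nu_{i-1}$. By the definition of $\psi_u$, that position exceeds $\nu_i$. An injection affects only the inputs of later multipliers, which completes the induction. Since $\nu_n=N$, there is no injection for $I=[n]$, and so $x_{\rm root}^{[n]}=0$.

\subsection{Comparison with the Sum over Paths}
By Taylor's formula, the identity $x_{\rm root}^{[n]}=0$ reads
\begin{equation}\label{eq:zero}
0=\sum C\big(u_0,z_{u'_0},\dots,z_{u'_{n-1}},\mathrm{root}\big)\prod_{i=0}^{n-1}\psi_{u'_i}\zeta_{u'_i}b_{u_i}.
\end{equation}
Here $u_0$ ranges over the leaves, $u_i'$ ranges over level $i$, and $u_i$ is the parent of $u'_{i-1}$ for $i\ge1$. Given the embedding and the lower signs, $b_u$ has second moment $[\boldsymbol\Pi_i]_{uu}\le1$. Hence every product in \eqref{eq:zero} has second moment at most one, given the embedding.

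Consider a term with $u_i'\ne u_i$ for some $i$. Its argument of $C$ determines the images of at least $n+2$ distinct nodes, so it takes any given value with probability $\mathcal O(K^{-n-2})$. The term therefore has expected modulus $\mathcal O(K^{-(n+2)/2})\Lambda$. There are at most $q^{n(n+1)}$ such terms.

The other terms correspond to the $q^n$ leaves $u$. They equal $|C(\pi^u)|\,1_{\mathcal B}(\pi^u)W_u$, where $W_u=\prod_i\zeta_{u_i}b_{u_i}$. Write
\[
W_u-1=\sum_{i=0}^{n-1}(\zeta_{u_i}b_{u_i}-1)\prod_{j>i}\zeta_{u_j}b_{u_j}.
\]
The factors with $j>i$ have conditional second moment at most one. Moreover, $|\zeta_{u_i}b_{u_i}-1|$ is the modulus of an entry of $(\mathbf I-\boldsymbol\Pi_i)\boldsymbol\zeta_i$. For a uniformly random leaf, $u_i$ is uniform in its level, so \eqref{eq:codim} gives $\E|W_u-1|^2=\mathcal O(1/q)$. Also $\E|C(\pi^u)|^2=\mathcal O(K^{-n-1})\Lambda^2$.

Take expectations in \eqref{eq:zero}, divide by $q^n$ and apply the Cauchy--Schwarz inequality. This gives
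\[
\E\big[|C(\pi^u)|\,1_{\mathcal B}(\pi^u)\big]=\mathcal O\big(q^{-1/2}+q^{n^2}K^{-1/2}\big)K^{-(n+1)/2}\Lambda .
\]
There are $\mathcal O(K^{n+1})$ paths, and $q^{n^2}\le K^{1/4}$. This proves \eqref{eq:det}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Let $\gamma_*$ be the claimed bound. Suppose that $\min_k\SINR_k\ge\gamma>\gamma_*$ along a subsequence, and choose $\gamma_*<\gamma''<\gamma'<\gamma$. By Lemma~\ref{l:dde}, we can fix an integer $D\ge2$ and then $\delta>0$ such that
\begin{equation}\label{eq:choice}
\min\big\{\Gamma_D(t_{\rm b}+(D+1)\delta),\ \alpha f(\Gamma_{D-1}(t_{\rm f}+D\delta))\big\}\le\gamma''.
\end{equation}
Cut the schedule into $L=\mathcal O(1)$ consecutive stages of at most $\delta K^2$ positions each. For a variable $z$ and $j\in[L]\cup\{\infty\}$, let $\nx(z,j)$ be the first stage $j'\ge j$ that contains $z$, or $\infty$ if there is none.

\subsection{A Recursion for the Schedule}
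Given weights $p_k>0$, put $v_k^0(j)=0$, and define for $r\ge1$
\begin{align*}
\phi_m^r(j)&=\Big(\xi+\frac1K\sum_k v_k^{r-1}(\nx(Z_{km},j))\Big)^{-1}\quad(j<\infty),\qquad \phi_m^r(\infty)=0,\\
g_k^r(j)&=\frac1K\sum_m\phi_m^r(\nx(\bar Z_{km},j)),\qquad
v_k^r(j)=\frac1{1/p_k+g_k^r(j)} .
\end{align*}
By induction, $\phi$ and $g$ are nonincreasing in $j$, and $v$ is nondecreasing. Let $h=K^{-1}\sum_k1/p_k$. We claim that
\begin{equation}\label{eq:avg}
h\ge1\quad\Longrightarrow\quad\frac1K\sum_kg_k^D(1)\le h\gamma''.
\end{equation}
For $h\ge1$ and any numbers $g_k\ge0$ with mean $g$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Big(\xi+\frac1K\sum_k\frac1{1/p_k+g_k}\Big)^{-1}\le\Big(\xi+\frac1{h+g}\Big)^{-1}\le hf(g/h).
\end{equation}
Put $Y_{\rm b}^0=Y_{\rm f}^0=\infty$ and, for $r\ge1$,
\[
Y_{\rm b}^r(j)=\frac1{hK}\sum_kg_k^r(j),\qquad
Y_{\rm f}^r(j)=\frac1{h\alpha K^2}\sum_{k,m}g_k^r(\nx(Z_{km},j)).
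\]
Monotonicity and \eqref{eq:jensen} give $\phi_m^r(j)\le hf(Y_{\rm b}^{r-1}(j))$. Together with the concavity of $f$, $f(0)\ge0$ and $M\le\alpha K$, they also give
\begin{equation}\label{eq:fw}
g_k^r(j)\le\frac1K\sum_m\phi_m^r(j)\le h\alpha f(Y_{\rm f}^{r-1}(j)).
\end{equation}
Since $\phi_m^r(\infty)=g_k^r(\infty)=0$, both $Y_{\rm b}$ and $Y_{\rm f}$ satisfy
\begin{equation}\label{eq:Y}
Y^r(j)\le\frac1{K^2}\sum_{z:\ \nx(z,j)<\infty}f\big(Y^{r-1}(\nx(z,j))\big),
\end{equation}
where $z$ ranges over the $MK$ variables of the corresponding kind.

Fix one kind, and let $t(j)K^2$ be the number of its positions in the stages $j,\dots,L$. We show that $Y^r(j)\le\Gamma_r(t(j)+r\delta)$. Number the positions of this kind from the end of the schedule. Assign to each $z$ in \eqref{eq:Y} one of its positions in the stage $\nx(z,j)$. The assigned numbers $i$ are distinct, at most $t(j)K^2$, and there are at most $\alpha K^2$ of them. Moreover, $t(\nx(z,j))\le(i-1)/K^2+\delta$. By induction and monotonicity,
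\[
Y^r(j)\le\int_{(t(j)-\alpha)^+}^{t(j)}f\big(\Gamma_{r-1}(u+r\delta)\big)\,du\le\Gamma_r(t(j)+r\delta).
\]
For large $K$, $t(1)$ is at most $t_{\rm b}+\delta$ or $t_{\rm f}+\delta$, respectively. Now \eqref{eq:avg} follows from \eqref{eq:choice} and \eqref{eq:fw}.

\subsection{Choice of the Weights}
Let $\eta=1-\gamma''/\gamma'$. The numbers $g_k^D(1)$ lie in $[0,\alpha/\xi]$ and depend continuously on the weights. Brouwer's theorem, applied to $(1/p_k)\in[\eta,\eta+\alpha/(\xi\gamma')]^K$, gives weights with
\[
1/p_k=\eta+g_k^D(1)/\gamma',\qquad k=1,\dots,K .
\]
If $h>1$, averaging and \eqref{eq:avg} would give $h\le\eta+(1-\eta)h$, which is false. Hence $h\le1$, and
\begin{equation}\label{eq:p}
\sum_kp_k\ge K,\qquad p_k\le1/\eta,\qquad v_k^D(1)\ge\frac{p_k}{1+\gamma'} .
\end{equation}

\subsection{An Upper Bound on a Weighted Error}
Rescale so that $\|\bx\|^2=K$. The noise variance in \eqref{eq:xi} is then at least $\xi$. Let $\mu_k=\E[(\bH\bx)_k\bar s_k]$. By the Cauchy--Schwarz inequality, $|\mu_k|^2\le\alpha\|\bG\be_k\|^2$, so $\sum_k|\mu_k|^2\le\alpha K$.

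Exclude the $o(K)$ users with $|\mu_k|^2>\ln K$, and let $\sum'$ denote summation over the others. Put $d_k=(1+1/\gamma)\mu_k$ for the retained users and $d_k=0$ otherwise. For a retained user, $\SINR_k\ge\gamma$ implies
\[
\E|d_ks_k-(\bH\bx)_k|^2+\xi\le\frac{|\mu_k|^2}{\gamma^2}+\frac{|\mu_k|^2}{\gamma}=\frac{|d_k|^2}{1+\gamma}.
\]
Let $S=\sum_kp_k|d_k|^2$. Since $\sum'p_k\ge K-o(K)$ by \eqref{eq:p},
\begin{equation}\label{eq:up}
\xi K\le F:=\sum\nolimits'p_k\E|d_ks_k-(\bH\bx)_k|^2+\xi\|\bx\|^2\le\frac S{1+\gamma}+o(K).
\end{equation}

\subsection{A Lower Bound on the Same Error}
Along a walk, put $j_0=1$ and $j_i=\nx(z_i,j_{i-1})$. Call the walk \emph{late} if its last $j_i$ is $\infty$. For $l<D$, give a walk of length $2l$ ending at user $k$ the gain $\beta=v_k^{D-l}(j_{2l})$. Give a walk of length $2l+1$ ending at antenna $m$ the gain $\beta=\phi_m^{D-l}(j_{2l+1})$. Longer walks get gain zero. These gains are bounded and satisfy \eqref{eq:gain}.

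Let $a$ be as in Lemma~\ref{l:en}, and let $\bl=\mathcal Sa_{\rm even}$ and $\bx^\circ=\mathcal Sa_{\rm odd}$. Put $V=\sum_k|d_k|^2v_k^D(1)$. Orthogonality and Lemma~\ref{l:en} give
\begin{equation}\label{eq:V}
\sum\nolimits'\E[\bar\lambda_kd_ks_k]=V,\qquad
\sum\nolimits'\E|\lambda_k|^2/p_k+\xi\|\bx^\circ\|^2\le V .
\end{equation}
Consider a walk $\pi$ of odd length less than $2D$. If it is not late, \eqref{eq:gain} gives $(\mathcal Aa_{\rm even})(\pi)=\xi a(\pi)$. If it is late, then $a(\pi)=0$ and $(\mathcal Aa_{\rm even})(\pi)=a(\pi^-)$. Since $\sum_k|d_k|^2=\mathcal O(K)$, Lemma~\ref{l:path} yields
\[
\Big\|\bH\He\bl-\xi\bx^\circ-\sum_{\pi\ \rm late}a(\pi^-)\bc_\pi\Big\|=o(\sqrt K),
\]
where the sum runs over paths of odd length less than $2D$ that avoid the excluded users.

For a late path, let $\nu_i$ be the number of positions in the stages before $j_i$, with $\nu_i=N$ if $j_i=\infty$. By the definition of $\nx$, the path belongs to the corresponding set $\mathcal B$ of Theorem~\ref{th:order}. Only $\mathcal O(1)$ such sets occur, and $|a(\pi^-)|=\mathcal O(\sqrt{\ln K})$. Theorem~\ref{th:order} therefore gives
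\begin{equation}\label{eq:orth}
\langle\bH\He\bl,\bx\rangle=\xi\langle\bx^\circ,\bx\rangle+o(K).
\end{equation}

Finally, apply $p|e|^2\ge2\operatorname{Re}(\bar\lambda e)-|\lambda|^2/p$ to each retained user, and use $\|\bx\|^2\ge2\operatorname{Re}\langle\bx^\circ,\bx\rangle-\|\bx^\circ\|^2$. The vector $\bl$ vanishes on the excluded users, so \eqref{eq:V}, \eqref{eq:orth} and \eqref{eq:p} give
\[
F\ge V-2\operatorname{Re}\langle\bH\He\bl-\xi\bx^\circ,\bx\rangle\ge\frac S{1+\gamma'}-o(K).
\]
This contradicts \eqref{eq:up}, because $\gamma'<\gamma$ and $S\ge\xi K-o(K)$.

\section{Proof of Corollary~\ref{c:asy}}\label{app:asy}
By \eqref{eq:cost}, $\mathcal C\sim2T$ whenever $T\to\infty$. We use the comparison principle for linear Volterra equations with a nonnegative kernel.

For 1), concavity and $f(0)>0$ give $\kappa<1$. The gap $e(t)=\Gamma_\infty-\Gamma(t)$ is positive. For $t\ge\alpha$ it satisfies $e(t)=\int_{t-\alpha}^tc(u)e(u)\,du$, where $c(u)\to\kappa/\alpha$. With $c$ equal to this limit, the equation has the solution $\exp(-\vartheta t/\alpha)$. Comparison with slightly larger and smaller constants gives $\ln e(t)\sim-\vartheta t/\alpha$, and hence $T\sim(\alpha/\vartheta)\ln(1/\Delta)$. For TPE, successive gaps in \eqref{eq:G} have a ratio that tends to $\kappa$, so $J\sim\ln(1/\Delta)/\ln(1/\kappa)$. The stated range follows from $e^{\vartheta/2}<(e^\vartheta-1)/\vartheta<e^\vartheta$.

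For 2), Gronwall's inequality shows that, as $\xi\to0$, $1+\Gamma$ converges locally uniformly to the solution of $y(t)=1+\int_{(t-\alpha)^+}^ty(u)\,du$. Direct substitution shows that the outer expressions in
\[
e^{\vartheta_0t/\alpha}\le y(t)\le\frac{e^{\vartheta_0(t/\alpha+1)}-1}{\alpha-1}
\]
are a subsolution and a supersolution. Hence $T\sim(\alpha/\vartheta_0)\ln\gamma$. For TPE, $G_J\to\alpha+\dots+\alpha^J$, so $J\sim\ln\gamma/\ln\alpha$. The last inequality of the corollary holds because $\alpha=\vartheta_0/(1-e^{-\vartheta_0})<\min\{e^{\vartheta_0/2},1+\vartheta_0\}$.

\end{document}
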